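\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{palatino}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}

\newcommand{\Hy}{\mathcal{H}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}

\title{A short proof of Pelekis's entropy bound for randomly oriented hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Roll finitely many independent dice whose sides are painted from a palette of $n$ colours, and let $X$ count the colours that turn up. Pelekis proved that the Shannon entropy of $X$ is at most $\frac12\log(\frac n2+\frac16)+\frac12\log(\pi e)$ when the dice are fair, have equally many sides, and repeat no colour. We prove this in a few lines by looking at the colours that do \emph{not} turn up. The proof rests on the inequality $1-a-b\le(1-a)(1-b)$ for $a,b\ge0$ and one application of Jensen's inequality, and it needs no assumption on the dice except independence. Separately, we reprove Pelekis's lower bound for cycles, and we show that for fair coins the upper bound is attained up to $O(1/n)$. For large $n$ and at least $n$ coins, spreading the colours evenly does not maximize the entropy.
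\end{abstract}

\noindent\emph{Keywords}: Shannon entropy; randomly oriented hypergraphs; occupancy

\section{Prologue and main results}\label{sec:1}

How unpredictable can the number of colours in a roll of coloured dice be? Pelekis \cite{PelArxiv,PelJournal} asked this for $n$ colours and $m$ independent fair dice, each carrying $r$ different colours on its $r$ sides, where $m\ge n>r\ge2$. He measured unpredictability by \emph{Shannon entropy}. For a random variable $X$ with finitely many values and mass function $f$, this is
\[ H(X)=\EE\left[\log\frac1{f(X)}\right]. \]
We write $\log$ for the binary logarithm and $\ln$ for the natural one; see \cite{CoverThomas} for background.

The question can be phrased in terms of hypergraphs, with colours as vertices and dice as edges. Let $\mathcal D_{n,m,r}$ be the family of $r$-uniform hypergraphs with $n$ vertices and $m$ edges, repeated edges being permitted. In a \emph{random orientation} of $\Hy\in\mathcal D_{n,m,r}$, each edge independently points to a uniformly chosen one of its vertices. The \emph{in-degree} of a vertex counts the edges pointing to it, and $X_{\Hy}$ counts the vertices of positive in-degree. Call $\Hy$ \emph{balanced} if any two of its vertex degrees differ by at most one.

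\begin{conjecture}[Pelekis {\cite[Conjecture 1.3]{PelArxiv}}]\label{conj}
For $m\ge n>r\ge2$, a maximizer of $H(X_{\Hy})$ over $\mathcal D_{n,m,r}$ is balanced.
\end{conjecture}

The main result of \cite{PelArxiv}, Theorem 1.4 there, is the bound $H(X_{\Hy})\le\frac12\log(n)+\frac12\log(\pi e)$. The journal version \cite{PelJournal} states it with the smaller quantity $\frac n2+\frac16$ in place of $n$. The purpose of this note is to give a short proof of this sharper form, valid for arbitrary independent dice.

\begin{theorem}\label{main}
Let $\xi_1,\dots,\xi_m$ be independent random elements of a set $V$ of size $n$, with arbitrary distributions, and let $X=|\{\xi_1,\dots,\xi_m\}|$. Then
\[ H(X)\le\frac12\log\left(\frac n2+\frac16\right)+\frac12\log(\pi e)\le\frac12\log(n)+\frac12\log(\pi e). \]
In particular, taking $\xi_i$ to be the vertex to which the $i$-th edge points, these bounds hold for $X_{\Hy}$ whenever $\Hy\in\mathcal D_{n,m,r}$.
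\end{theorem}

The proof in \cite{PelArxiv} shows that $\Var(X_{\Hy})\le n/4$ and then quotes Massey's inequality \cite{Massey}, which says that $H(X)\le\frac12\log(2\pi e(\Var(X)+\frac1{12}))$ for integer-valued $X$. Most of the work goes into the probability that two given colours both appear. The edges are sorted into three classes, four events are conditioned on, binomial sums are evaluated, and the resulting terms are cancelled against one another.

That computation can also be avoided by quoting stronger theorems. Dubhashi and Ranjan \cite{DubhashiRanjan} proved that occupancy numbers are negatively associated, which contains the required correlation inequality. Given negative association, a recent theorem of Daly \cite{Daly} even bounds $H(X)$ by the entropy of the binomial law on $\{0,\dots,n\}$ with the same mean. Its proof uses a Markov chain and stochastic orderings.

We keep Pelekis's plan of passing through the variance, but need neither the computation nor these theorems. The probability that two colours are both \emph{absent} is a product with one factor for each die, and the correlation inequality holds factor by factor. Counting empty cells in this way is a classical device in occupancy problems. The passage to entropy is Massey's idea of adding uniform noise (see Rioul \cite{Rioul} for its history and variants), which we write as one use of Jensen's inequality, without differential entropy. We claim neither device as new. The point is that together they give a complete proof with no case distinctions.

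The remaining two results concern tightness and play no part in the proof of Theorem~\ref{main}. The first is \cite[Theorem 1.5]{PelArxiv}, with $n-1$ improved to $n+1$ in the error term.

\begin{theorem}\label{cycle}
For $n\ge3$, the cycle $C_n$ satisfies
\[ H(X_{C_n})\ge\frac12\log(n)+\frac12\log(\pi e)-\frac32-\frac1{2\ln(2)(n+1)}. \]
\end{theorem}

A star with one extra edge is mentioned in \cite{PelArxiv} as another graph with entropy of order $\frac12\log(n)$. In fact such graphs are asymptotically optimal. For $m\ge n\ge3$, let $S_{n,m}\in\mathcal D_{n,m,2}$ be the star on $n$ vertices in which one edge has multiplicity $m-n+2$.

\begin{theorem}\label{star}
For $m\ge n\ge3$ we have
\[ H(X_{S_{n,m}})\ge\frac12\log\left(\frac n2\right)+\frac12\log(\pi e)-O(1/n), \]
with an absolute implied constant, whereas every balanced $G\in\mathcal D_{n,m,2}$ satisfies
\[ H(X_G)\le\frac12\log\left(\frac{3n}8+\frac16\right)+\frac12\log(\pi e). \]
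Hence Conjecture~\ref{conj} fails for $r=2$, all sufficiently large $n$, and all $m\ge n$.
\end{theorem}

Sections~\ref{sec:2} and~\ref{sec:3} contain the proofs of Theorems~\ref{main} and~\ref{cycle}. In Section~\ref{sec:4} we return to the conjecture and prove Theorem~\ref{star}.

\section{Proof of Theorem~\ref{main}}\label{sec:2}

Put $p_{iv}=\PP[\xi_i=v]$, and let $A_v$ be the event that no $\xi_i$ equals $v$. For $u\ne v$, independence gives
\[ \PP[A_u\cap A_v]=\prod_{i=1}^m(1-p_{iu}-p_{iv})\le\prod_{i=1}^m(1-p_{iu})(1-p_{iv})=\PP[A_u]\,\PP[A_v], \]
all factors being non-negative. So distinct terms of the sum $n-X=\sum_v\mathbf 1_{A_v}$ have non-positive covariance, and
\begin{equation}\label{var}
\Var(X)\le\sum_{v\in V}\PP[A_v]\,(1-\PP[A_v])\le\frac n4.
\end{equation}

Let $f$ be the mass function of $X$ and $\mu$ its mean. Take $U$ uniform on $[-\frac12,\frac12]$ and independent of $X$, and put $Y=X+U-\mu$ and $s=2\,\EE[Y^2]=2\Var(X)+\frac16$. Moving the expectation inside the logarithm by Jensen's inequality, we get
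\begin{equation}\label{ent}
\begin{split}
H(X)-\frac12\log(e)&=\EE\left[\log\frac{e^{-Y^2/s}}{f(X)}\right]\\
&\le\log\sum_{k:\,f(k)>0}\int_{k-1/2}^{k+1/2}e^{-(t-\mu)^2/s}\,dt\;\le\;\log\sqrt{\pi s},
\end{split}
\end{equation}
since the integral over the whole line is $\sqrt{\pi s}$. By \eqref{var}, $s\le\frac n2+\frac16\le n$. \qed

\section{Proof of Theorem~\ref{cycle}}\label{sec:3}

A pointwise upper bound on a mass function gives a lower bound on its entropy. We use the following one, obtained by the usual comparison of consecutive binomial coefficients (cf.\ \cite[Chapter VII]{Feller}). Its proof uses Wallis's inequality, $\binom{2j}{j}4^{-j}\le(\pi j)^{-1/2}$ for $j\ge1$.

\begin{lemma}\label{binom}
For integers $n\ge1$ and $0\le k\le n$,
\[ \binom nk2^{-n}\le\sqrt{\frac2{\pi n}}\,\exp\left(-\frac{(2k-n)^2}{2(n+1)}\right). \]
\end{lemma}

\begin{proof}
Let $a_k=\binom nk2^{-n}\exp\bigl(\frac{(2k-n)^2}{2(n+1)}\bigr)$. For $n/2\le k<n$, put $x=\frac{2k+1-n}{n+1}\in(0,1)$. Then
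\[ \frac{a_{k+1}}{a_k}=\frac{1-x}{1+x}\,e^{2x}\le1, \]
because $\ln\frac{1+x}{1-x}\ge2x$. As $a_k=a_{n-k}$, the largest term is $a_j$ with $j=\lceil n/2\rceil$. For either parity of $n$,
\[ \binom nj2^{-n}=\binom{2j}j4^{-j}\le(\pi j)^{-1/2}. \]
For even $n$ this says that $a_j^2\le\frac2{\pi n}$. For odd $n$ it gives $a_j^2\le\frac{2}{\pi(n+1)}e^{1/(n+1)}\le\frac2{\pi n}$, since $e^{-1/(n+1)}\ge\frac n{n+1}$.
\end{proof}

The distribution that appears in the next proof was identified in \cite[Lemma 3.1]{PelArxiv}, following Pelekis and Schauer \cite{PelSchauer}.

\begin{proof}[Proof of Theorem~\ref{cycle}]
Index the edges cyclically by $\mathbb Z_n$. Let $\varepsilon_i=1$ if edge $i$ points clockwise and $\varepsilon_i=-1$ otherwise, and let $K$ count the indices with $\varepsilon_i\ne\varepsilon_{i+1}$. The vertices at which the sign changes have in-degrees $0$ and $2$ alternately, and all others have in-degree $1$. Thus $X_{C_n}=n-K/2$, and $H(X_{C_n})=H(K)$.

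An orientation is determined by one sign and the positions of the changes, so $\PP[K=k]\le2\binom nk2^{-n}$. Also $n-2K=\sum_i\varepsilon_i\varepsilon_{i+1}$. For $n\ge3$ these summands are orthonormal, whence $\EE[(2K-n)^2]=n$. Lemma~\ref{binom} now gives
\[ H(K)\ge-1+\frac12\log\left(\frac{\pi n}2\right)+\frac{n}{2(n+1)}\log(e), \]
which is the stated bound.
\end{proof}

\section{The conjecture}\label{sec:4}

The bound \eqref{var} is largest when each colour is absent with probability $1/2$. For coins this means degree one. A star has many vertices of degree one, while a balanced graph with at least $n$ edges has none.

\begin{proof}[Proof of Theorem~\ref{star}]
Write $X_{S_{n,m}}=B+I+J$. Here $B$ counts those of the $n-2$ vertices of degree one that have positive in-degree, while $I$ and $J$ indicate positive in-degree at the outer end of the multiple edge and at the centre, respectively. Since $B$ and $I$ are independent,
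\[ H(B)=H(B+I\mid I)\le H(B+I)\le H(X_{S_{n,m}})+H(J). \]
We have $\PP[J=0]=2^{-m}\le2^{-n}$, so $H(J)=O(n2^{-n})$. The variable $B$ is binomial with parameters $N=n-2$ and $1/2$, so $\EE[(2B-N)^2]=N$. By Lemma~\ref{binom},
\[ H(B)\ge\frac12\log\left(\frac{\pi N}2\right)+\frac N{2(N+1)}\log(e)=\frac12\log\left(\frac{\pi en}2\right)-O(1/n). \]
This proves the first inequality.

A balanced $G\in\mathcal D_{n,m,2}$ has average degree $2m/n\ge2$, and hence minimum degree at least $2$. In the notation of Section~\ref{sec:2}, $\PP[A_v]\le1/4$ for every $v$. So \eqref{var} gives $\Var(X_G)\le3n/16$, and \eqref{ent} gives the second inequality.

The entropy for the star therefore exceeds that for every balanced graph by at least $\frac12\log(4/3)-O(1/n)$, which is positive for large $n$.
\end{proof}

Theorems~\ref{main} and~\ref{star} determine the maximum entropy over $\mathcal D_{n,m,2}$, for $m\ge n\ge3$, up to $O(1/n)$. They do not identify the exact maximizers.

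\begin{thebibliography}{9}

\bibitem{CoverThomas} T.M. Cover, J.A. Thomas. \textit{Elements of Information Theory}, 2nd edition, Wiley, 2006.

\bibitem{Daly} F. Daly. \textit{The binomial distribution maximises entropy among sums of negatively related indicators with fixed mean and support}, arXiv:2610.26543 (2026).

\bibitem{DubhashiRanjan} D. Dubhashi, D. Ranjan. \textit{Balls and bins: a study in negative dependence}, Random Structures \& Algorithms \textbf{13} (2) (1998) 99--124.

\bibitem{Feller} W. Feller. \textit{An Introduction to Probability Theory and Its Applications}, Vol.~I, 3rd edition, Wiley, 1968.

\bibitem{Massey} J.L. Massey. \textit{On the entropy of integer-valued random variables}, Proc. 1988 Beijing Int. Workshop on Information Theory, C1.1--C1.4.

\bibitem{PelArxiv} C. Pelekis. \textit{On the Shannon entropy of the number of vertices with zero in-degree in randomly oriented hypergraphs}, preprint, arXiv:1808.04166 (2018).

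\bibitem{PelJournal} C. Pelekis. \textit{On the Shannon entropy of the number of vertices with zero in-degree in randomly oriented hypergraphs}, Le Matematiche \textbf{74} (1) (2019) 119--130.

\bibitem{PelSchauer} C. Pelekis, M. Schauer. \textit{Network coloring and colored coin games}, in: Search Theory: A Game Theoretic Perspective (S. Alpern et al., eds.), Springer, 2013.

\bibitem{Rioul} O. Rioul. \textit{Variations on a theme by Massey}, IEEE Transactions on Information Theory \textbf{68} (2022); arXiv:2102.04200.

\end{thebibliography}
\end{document}
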